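# Bandit Learnability with Changing Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structured bandit with changing action sets, the mean reward belongs to a known function class and an adversary decides which arms are available in each round. The eluder dimension was introduced for this model and gives a sufficient condition for no-regret learning. We give a necessary and sufficient condition for arbitrary classes of bounded real-valued functions. A class is learnable exactly when two combinatorial parameters, the separation number and the duel dimension, are finite at every scale. With a third parameter, the needle number, we also characterize the classes that admit regret $O(T^{1-\alpha})$ for some $\alpha>0$. The upper bounds come from TOURS, an algorithm that learns comparisons between arms and needs no bound on metric entropy. Finally, when the adversary can add a known term to the reward, we show that a one-sided eluder dimension characterizes learnability and that optimism learns every learnable class.

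## 1 Introduction

Supervised learning has a precise account of what can be learned. The VC dimension settles the question for i.i.d. data, and the Littlestone dimension settles it for adversarial sequences. Both can be certified by finitely many examples and hypotheses.

Bandit learning is less well understood. Russo and Van Roy [2013] proposed a general model in which the learner repeatedly receives a set of arms, picks one, and sees a noisy value of an unknown function from a class $\mathcal F$. They bounded the regret using the eluder dimension and the metric entropy of $\mathcal F$. Neither quantity has to be finite for learning to succeed. To our knowledge, the problem of determining which classes are learnable in this model has remained open.

There are three obstacles. First, the learner may find the best arm without being able to predict any reward, so we cannot reduce to regression. Second, the action sets can be arbitrarily large and need never repeat, so we cannot run a best-arm search on each of them. Third, the rewards of bad arms can reveal where the good arm is, and an algorithm that ignores this can be exponentially slow.

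We resolve the problem with three parameters: the separation number $S_\varepsilon$, the needle number $N_\varepsilon$ and the duel dimension $D_\varepsilon$.

- Regret $o(T)$ is achievable if and only if $S_\varepsilon$ and $D_\varepsilon$ are finite for every $\varepsilon$ (Theorem 5).
- Regret $O(T^{1-\alpha})$ is achievable for some $\alpha>0$ if and only if $N_\varepsilon$, $D_\varepsilon$ and $\log S_\varepsilon$ are polynomially bounded in $1/\varepsilon$ (Theorem 7).
- With known additive terms in the reward, three properties are equivalent: learnability, finiteness of a one-sided eluder dimension, and the success of optimism (Theorem 9).

## 2 Related Work

We discuss three approaches to bandit learnability and compare them in Table 1.

The first is the eluder dimension [Russo and Van Roy, 2013]. Foster et al. [2021b] show that a variant is needed for logarithmic gap-dependent regret, which is a stronger demand than learnability. Li et al. [2022] use Ramsey's theorem to relate it, for binary classes, to the threshold dimension and the star number [Hanneke and Yang, 2015]. We adapt their argument in Theorem 9.

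The second is the decision-estimation coefficient (DEC) of Foster et al. [2021a], who also bound it by a star number. It gives both upper and lower bounds. The upper bounds contain an estimation term that can be infinite for a learnable class.

The third concerns one fixed action set. There, learnability is characterized by the maximin volume [Hanneke and Wang, 2025] or the fractional covering number [Chen et al., 2024], with an exponential gap in general. Brukhim et al. [2025] prove that no dimension of finite character characterizes bandit learnability in that setting. Our parameters do have finite witnesses. This is consistent with their result because our adversary can withhold informative arms.

| Property | This paper | Eluder dimension | DEC | Maximin volume |
|---|---|---|---|---|
| Adversarial action sets | Yes | Yes | Yes | No |
| Sufficient | Yes | Yes | With an estimation bound | Yes |
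| Necessary | Yes | No | Yes | Yes |
| Characterizes polynomial rates | Yes | No | With an estimation bound | No |

*Table 1: Conditions for bandit learnability.*

Several of our tools come from earlier work. The experts follow Littlestone [1988] and Ben-David et al. [2009], applied to a partial concept class in the sense of Alon et al. [2021]. The weight update is a quadratic form of exploration by optimization [Lattimore and György, 2021; Xu and Zeevi, 2023], with a bonus like that of Zhang [2022]. The main new step is Lemma 6. It extracts a hard instance in the original class from an uninformative mixture of its members.

## 3 Bandits with Changing Action Sets

Let $X$ be a set of arms and let $\mathcal F\subseteq[0,1]^X$ be nonempty. Let $\mathcal M$ be a nonempty family of finite nonempty subsets of $X$, called *menus*. We assume that every nonempty subset of a menu is a menu. The basic case is that all finite sets are menus. Requiring the arms of a menu to share a context gives contextual bandits in which arms may be unavailable.

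> **Procedure 1: Bandit with changing action sets**
>
> The adversary fixes $f^\star\in\mathcal F$. For $t=1,\dots,T$:
> 1. The adversary reveals a menu $A_t$, which may depend on $f^\star$ and the history.
> 2. The learner chooses $x_t\in A_t$.
> 3. The learner observes $r_t=f^\star(x_t)+\xi_t$, with independent noise $\xi_t\sim\mathcal N(0,1)$.

Our upper bounds only need conditionally 1-sub-Gaussian noise. To avoid questions of measurability, each adversary uses a countable family of menus of its choice. The minimax regret is
$$R_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\sum_{t=1}^T\Big(\max_{x\in A_t}f^\star(x)-f^\star(x_t)\Big).$$

We call the class *learnable* if $R_T=o(T)$, and *polynomially learnable* if $R_T=O(T^{1-\alpha})$ for some $\alpha>0$. Let $n(\varepsilon)$ be the least $T\ge1$ with $R_T\le\varepsilon T$. Restarting every $n(\varepsilon)$ rounds gives $R_T\le\varepsilon T+n(\varepsilon)$. The two notions therefore say that $n(\varepsilon)$ is always finite and that it is polynomially bounded in $1/\varepsilon$, respectively.

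The scales $\varepsilon$ and $\delta$ lie in $(0,1]$. The constants hidden in our explicit bounds are absolute.

### 3.1 Recommendation with Unknown Response Curves

Let the arms be pairs $(z,a)$ of a user $z\in\mathbb N$ and an item $a\in[K]$, and let each menu involve one user. Suppose $f(z,a)=\phi_z(g(z,a))$. Here $g$ belongs to a finite class $\mathcal G$ of scoring functions, and each $\phi_z:\mathbb R\to[0,1]$ is an arbitrary nondecreasing function.

A new user's rewards cannot be predicted, and both the eluder dimension and the metric entropy are infinite. Yet knowing $g$ is enough to act optimally. A characterization must therefore measure the difficulty of comparing arms.

## 4 Algorithms and Regret Analysis

All proofs are in Appendix A.

### 4.1 Three Sources of Regret

**Definition 1.** A menu $\{x_1,\dots,x_k\}$ and functions $f_1,\dots,f_k\in\mathcal F$ form an *$\varepsilon$-separated family* if
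$$f_i(x_i)\ge f_i(x_j)+\varepsilon\qquad\text{for all }i\ne j.$$
The family is *flat* if some $c\in[0,1]$ satisfies $|f_i(x_j)-c|\le k^{-1/2}$ for all $i\ne j$. The *separation number* $S_\varepsilon$ is the supremum of the sizes of $\varepsilon$-separated families. The *needle number* $N_\varepsilon$ is the supremum over flat ones.

**Definition 2.** An *$\varepsilon$-duel tree* of depth $d$ assigns a two-arm menu $\{x_u,y_u\}$ to each sign string $u$ of length less than $d$. For every $\sigma\in\{\pm1\}^d$, some $f_\sigma\in\mathcal F$ must satisfy
$$\sigma_t\big(f_\sigma(x_{\sigma_{<t}})-f_\sigma(y_{\sigma_{<t}})\big)\ge\varepsilon\qquad\text{for all }t\le d.$$
The *duel dimension* $D_\varepsilon$ is the supremum of the depths of such trees.

In Section 3.1, $S_\varepsilon\le K$. Distinct paths in a duel tree require distinct scoring functions, so $D_\varepsilon\le\log_2|\mathcal G|$.

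**Theorem 1.** *If $T\le\frac18\max\{N_\varepsilon,D_\varepsilon,\log S_\varepsilon\}$, then $R_T\ge\varepsilon T/4$. Hence*
$$n(\varepsilon/5)\ge\tfrac18\max\{N_\varepsilon,D_\varepsilon,\log S_\varepsilon\}.$$

### 4.2 TOURS: Tournament Experts with Shortlists

We now show that these are the only sources of regret. The first lemma lets us replace a menu with a short random list.

**Lemma 2.** *Suppose $S_\varepsilon<\infty$. Every menu $A$ carries a distribution $\mu_A$ such that, for all $f\in\mathcal F$,*
$$\mu_A\{x:f(x)>\max\nolimits_Af-\varepsilon\}\ge\frac1{4(S_\varepsilon+1)}.$$

A *tournament* on a menu is a reflexive relation $\succeq$ in which every two arms are related in at least one direction. It is *$\delta$-valid* for $f$ if $x\succeq y$ implies $f(x)\ge f(y)-\delta$.

Every tournament has a *king*, an arm $x$ such that each $y$ satisfies $x\succeq z\succeq y$ for some $z$ [Landau, 1953]. Any arm maximizing $|\{y:x\succeq y\}|$ is one. A king of a $\delta$-valid tournament is $2\delta$-optimal.

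**Lemma 3.** *Suppose $D_\delta<\infty$, and fix $M$ and $T$. There is a set $\mathcal E$ of at most $(TM^2+1)^{D_\delta}$ experts with the following properties. Each expert maps a sequence $C_1,\dots,C_t$ of ordered menus of size at most $M$ to a tournament on $C_t$. For every $f\in\mathcal F$ and every such sequence of length at most $T$, some expert is $\delta$-valid for $f$ in all rounds.*

These experts do not predict rewards. TOURS assigns each of them a reward vector by solving a convex program. For a distribution $q$ on arms, write $\langle a,b\rangle_q=\sum_xq(x)a(x)b(x)$ and $\|a\|_q^2=\langle a,a\rangle_q$.

> **Algorithm 2: TOURS, with parameters $\varepsilon,\delta,\beta\in(0,1]$**
>
> Set $M=\lceil4(S_\varepsilon+1)\log 2T\rceil$ and $\eta=1/32$. Give each expert of Lemma 3 weight 1. For $t=1,\dots,T$:
>
> 1. Draw $M$ arms independently from $\mu_{A_t}$, and let $C_t$ be the set drawn.
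> 2. For each remaining expert $e$, let $x_e$ be a king of its tournament on $C_t$. Let $K_e$ be the closed convex hull of the restrictions to $C_t$ of all $f\in\mathcal F$ for which this tournament is $\delta$-valid. Remove $e$ permanently if $K_e$ is empty.
> 3. Let $w$ be the normalized weights, and let $q$ be the law of $x_e$ for $e\sim w$. Put $\rho_e(h)=h(x_e)-\mathbb E_qh$.
> 4. Choose vectors $f_e\in K_e$ that jointly minimize $J-\beta\Delta$, where
> $$m=\sum_ew_ef_e,\quad g_e=f_e-m,\quad J=\sum_ew_e\|g_e\|_q^2,\quad\Delta=\sum_ew_e\rho_e(f_e).$$
> 5. Play $x_t\sim q$ and observe $r_t$. Multiply the weight of each $e$ by $\exp(s_e)$, where
> $$s_e=\eta\big[2g_e(x_t)(r_t-m(x_t))-\|g_e\|_q^2+\beta\rho_e(f_e)\big].$$

An expert that has always been valid for $f^\star$ is never removed, so some expert always remains. The quantity $\Delta$ is the regret that the experts attribute to $q$, and $J$ measures their disagreement about the next observation. The key lemma splits the regret into an approximation cost and the cost of finding a valid expert.

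**Lemma 4.** *Let $\theta\ge0$. If $\Delta\le\theta+J/(4\beta)$ in every round, the expected regret of TOURS is at most*
$$1+(\varepsilon+2\delta+\theta+\beta)T+\frac{64D_\delta\log(TM^2+1)}{\beta}.$$

Cauchy–Schwarz gives $\Delta\le\sqrt{MJ}$, which leads to our first characterization.

**Theorem 5.** *If $S_\varepsilon$ and $D_\varepsilon$ are finite, then*
$$R_T\le1+3\varepsilon T+O\big(\sqrt{S_\varepsilon D_\varepsilon T}\,\log(2TS_\varepsilon)\big).$$
*A class is learnable if and only if $S_\varepsilon$ and $D_\varepsilon$ are finite for every $\varepsilon$.*

If the functions take values in a common finite set, both parameters are constant for small $\varepsilon$. The minimax regret of such a class is therefore either $\tilde O(\sqrt T)$ or $\Omega(T)$.

### 4.3 When the Separation Number Is Exponentially Large

Theorem 1 involves $\log S_\varepsilon$, while Theorem 5 involves $S_\varepsilon$. To close this gap, we bound $\Delta$ in terms of $J$ and the needle number.

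The difficulty is that each $f_e$ is a mixture, and a mixture can be flat when none of its components is. Tournaments exclude this cancellation. All components of $f_e$ agree, up to $\delta$, on the direction of every comparison.

**Lemma 6.** *Let $k=N_\varepsilon+\lceil\varepsilon^{-2}\rceil$ and $\delta=1/\lceil120k^2/\varepsilon^2\rceil$. In any round of TOURS, $\Delta\ge4\varepsilon$ implies $J>\delta^3$.*

**Theorem 7.** *Let $\delta$ be as in Lemma 6, and suppose $S_\varepsilon$ and $D_\delta$ are finite. With $G=(D_\delta+1)/(\varepsilon\delta^3)$,*
$$n(7\varepsilon)=O\big(G\log(2GS_\varepsilon)\big).$$
*A class is polynomially learnable if and only if $N_\varepsilon$, $D_\varepsilon$ and $\log S_\varepsilon$ are polynomially bounded in $1/\varepsilon$.*

It follows that two simple kinds of adversary account for the whole problem.

**Corollary 8.** *A class is learnable if and only if its minimax regret is $o(T)$ against each of the following:*

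1. *adversaries that repeat one menu of their choice;*
2. *adversaries that fix a sequence of menus of size at most two in advance.*

*The analogous statement holds for polynomial learnability.*

### 4.4 When Part of the Reward Is Known

Suppose now that a menu is any finite nonempty set of pairs $(x,p)\in X\times[-1,1]$. Choosing $(x,p)$ earns $p+f^\star(x)$ and reveals $f^\star(x)+\xi_t$. The known term $p$ could be a price or a modeled part of the objective.

For a linear unknown term, Shi et al. [2022] apply optimism to that term alone and add the modeled term when choosing an action. We use the same device with least-squares confidence sets. Given $b>0$, let
$$L_t(h)=\sum_{s<t}(h(x_s)-r_s)^2,\qquad\mathcal F_t=\{h\in\mathcal F:L_t(h)\le\inf\nolimits_{\mathcal F}L_t+b\}.$$
The *optimistic rule* picks the available pair that maximizes $p+\sup_{h\in\mathcal F_t}h(x)$.

**Definition 3.** The *upper eluder dimension* $E_\varepsilon$ is the supremum of the lengths of sequences $(x_i,h_i)$ in $X\times\mathcal F$ for which some base function $f\in\mathcal F$ satisfies
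$$h_i(x_i)-f(x_i)>\varepsilon\quad\text{and}\quad\sum_{j<i}(h_i(x_j)-f(x_j))^2\le\varepsilon^2\qquad\text{for all }i.$$

**Theorem 9.** *With known additive terms, the following are equivalent.*

1. *The class is learnable.*
2. *$E_\varepsilon<\infty$ for every $\varepsilon$.*
3. *For some choice of $b=b_T$, the optimistic rule has worst-case expected regret $o(T)$.*

Putting an absolute value in the first inequality of Definition 3 gives the eluder dimension at scale $\varepsilon$ in the form used by Foster et al. [2021b] and Li et al. [2022]. If $\mathcal F$ is closed under $f\mapsto1-f$, this number lies between $E_\varepsilon$ and $2E_\varepsilon$, as one sees by keeping the terms of the majority sign. For these classes, the eluder dimension itself characterizes learnability with known additive terms.

## 5 Separating Examples

None of the parameters in Theorem 7 can be dropped. Fix $K\ge2$ and consider scales at most $1/2$.

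**Needles.** On $X=[K]$ with all menus allowed, let $f_i(x)=\mathbb 1\{x=i\}$. Then $N_\varepsilon=K$, while $\log S_\varepsilon=\log K$ and $D_\varepsilon=1$.

**Separation.** On the same menus, let $f_i(x)$ equal $0$, $1$ or $1/2$ according as $x<i$, $x=i$ or $x>i$. Then $S_\varepsilon=K$. If the smaller arm wins a duel, it determines $i$, so $D_\varepsilon=1$. In a separated family, the function of a middle arm takes both values $0$ and $1/2$ on the other arms, so $N_\varepsilon\le16$.

**Duels.** Let the maximal menus be $K$ disjoint pairs, and let $\mathcal F$ contain all binary functions. Then $D_\varepsilon=K$ and $S_\varepsilon=2$.

**The finer scale.** Theorem 7 evaluates the duel dimension at a scale that shrinks with $N_\varepsilon$. Some dependence of this kind is needed. Let $X=\mathbb N\times[K]$, with each menu confined to one value of the first coordinate. Fix $\gamma<1/8$. For $i\in[K]$ and a sign sequence $\sigma$, put $f_{i,\sigma}(z,i)=1$ and
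$$f_{i,\sigma}(z,j)=\tfrac14+\gamma\sigma_z\operatorname{sign}(j-i)\qquad\text{for }j\ne i.$$

At scales above $2\gamma$, only item $i$ can win a comparison. Thus $D_\varepsilon\le1$ and $S_\varepsilon\le K$, and the middle-arm argument gives $N_\varepsilon\le\gamma^{-2}$.

Now draw $i$ and $\sigma$ uniformly and offer $\{t\}\times[K]$ in round $t$. Until the learner tries item $i$, its observations are i.i.d. with a law that does not depend on $i$. It therefore tries that item within $T$ rounds with probability at most $T/K$. This gives $n(1/5)\ge K/2$, which is exponential in $\log K$.

## 6 Conclusion

We characterized learnability and polynomial learnability for bandits with changing action sets. We also showed that known additive terms make a one-sided eluder dimension necessary and optimism sufficient. Our results are information-theoretic: TOURS is not computationally efficient, and the exponents in Theorems 1 and 7 do not match. Finding the exact regret exponent of a general class remains open.

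## Appendix A: Omitted Proofs

### Proof of Theorem 1

In each case we choose a random instance and fix the learner's random seed. If a parameter is infinite, we use a sufficiently large finite witness.

Given the instance, each reward is conditionally Gaussian with mean in $[0,1]$. The law of $r_{1:T}$ therefore has KL divergence at most $T/8$ from $\mathcal N(1/2,1)^{\otimes T}$. This bounds the mutual information:
$$I(\text{instance};r_{1:T})\le T/8.\tag{1}$$

*Separation.* Take an $\varepsilon$-separated family of size $k$ with $\log k\ge8T$. Choose $f^\star$ uniformly from it and repeat its menu. By (1) and Fano's inequality, the learner picks the best arm in a given round with probability at most $(T/8+\log2)/\log k\le1/2$. Every other arm costs at least $\varepsilon$.

*Needles.* Use the same construction with a flat family of size $k\ge8T$. Let $P_i$ be the law of the history under $f_i$, and let $P_0$ be its law when all means equal $c$. Each arm $x$ of the family satisfies $k^{-1}\sum_i(f_i(x)-c)^2\le2/k$. Hence
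$$k^{-1}\sum_i\mathrm{KL}(P_0\|P_i)\le T/k.$$
By Pinsker's and Jensen's inequalities, the success probability in a given round is at most $1/k+\sqrt{T/(2k)}\le1/2$.

*Duels.* Take a tree of depth at least $T$ and a uniform path $\sigma$. Let $f^\star=f_\sigma$, and offer the menu at $\sigma_{<t}$ in round $t$. The learner's choice is a function of $(\sigma_{<t},r_{<t})$.

Put $I_t=I(\sigma_t;r_{<t}\mid\sigma_{<t})$. Since $\sigma_t$ is uniform and independent of $\sigma_{<t}$, Pinsker's inequality bounds the success probability by $1/2+\sqrt{I_t/2}$. The chain rule and (1) give
$$\sum_tI_t\le\sum_tI(\sigma_t;r_{1:T}\mid\sigma_{<t})\le T/8.$$
The success probability averaged over rounds is thus at most $3/4$. ∎

### Proof of Lemma 2

Let $k=S_\varepsilon+1$ and $O_f=\{x\in A:f(x)>\max_Af-\varepsilon\}$. There are finitely many distinct sets $O_f$. If the lemma fails, the minimax theorem gives a finitely supported distribution on $\mathcal F$ with $\mathbb P(x\in O_f)<1/(4k)$ for every $x\in A$.

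Draw $f_1,\dots,f_{2k}$ independently from it, and let $x_i$ maximize $f_i$ on $A$. The expected number of ordered pairs $i\ne j$ with $x_j\in O_{f_i}$ is less than $k$. Fix an outcome with at most $k$ such pairs and delete one index from each. At least $k$ indices remain, and they form an $\varepsilon$-separated family. This contradicts $k>S_\varepsilon$. ∎

### Proof of Lemma 3

For $V\subseteq\mathcal F$, let $D(V)$ be its duel dimension at scale $\delta$, with $D(\emptyset)=-1$. Let $V_{y>x}=\{f\in V:f(y)\ge f(x)+\delta\}$. For nonempty $V$, define
$$x\succeq_Vy\iff D(V_{y>x})<D(V).$$
This relation is reflexive. If two arms of a menu were unrelated, we could join trees for $V_{y>x}$ and $V_{x>y}$ into a tree for $V$ of depth $D(V)+1$. So $\succeq_V$ is a tournament on every menu.

An expert is a list of at most $D_\delta$ triples $(t,i,j)\in[T]\times[M]^2$. There are at most $(TM^2+1)^{D_\delta}$ lists. The expert starts with $V=\mathcal F$. In round $t$, for each of its triples $(t,i,j)$ in order, it replaces $V$ by $V_{y>x}$, where $x$ and $y$ are the $i$th and $j$th arms of $C_t$. It skips the triple if these arms do not exist or the new set would be empty. It then outputs $\succeq_V$.

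Given $f$ and the menus, we build a list round by round. While $C_t$ contains arms with $x\succeq_Vy$ and $f(y)\ge f(x)+\delta$, we append their triple and update $V$. Each update keeps $f\in V$ and lowers $D(V)$, so there are at most $D_\delta$ updates in total. The resulting expert is $\delta$-valid for $f$ in every round. ∎

### Proof of Lemma 4

Fix a round and condition on the history and $C_t$. Put
$$Z_e=2g_e(x_t)(r_t-m(x_t)),\qquad z_e=\mathbb EZ_e=2\langle g_e,f^\star-m\rangle_q.$$
Then $\sum_ew_ez_e=0$ and $|z_e|\le2\|g_e\|_q$.

Let $\lambda=\pm\eta$. Integrating out the noise bounds $\mathbb E\exp(\lambda Z_e)$ by $\mathbb E_q\exp(u)$, where $u=2\lambda g_e(f^\star-m)+2\eta^2g_e^2$. We have $|u|\le1$ and $u^2\le5\eta^2g_e^2$. Using $\exp(u)\le1+u+u^2$, we obtain
$$\mathbb E\exp(\lambda Z_e)\le\exp\big(\lambda z_e+7\eta^2\|g_e\|_q^2\big).\tag{2}$$

*Total weight.* By (2), $\mathbb E\exp(s_e)\le\exp(u_e)$, where
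$$u_e=\eta\big(z_e-\tfrac34\|g_e\|_q^2+\beta\rho_e(f_e)\big).$$
Here $|u_e|\le1$ and $u_e^2\le\eta^2(16\|g_e\|_q^2+2\beta^2)$. Since $\eta=1/32$,
$$\sum_ew_e\,\mathbb E\exp(s_e)\le1+\eta\big(\beta\Delta-J/4+\beta^2/16\big)\le1+\eta\beta(\theta+\beta).$$
Removing experts only lowers the total weight. The final total weight $W$ therefore satisfies
$$\mathbb EW\le|\mathcal E|\exp\big(\eta\beta(\theta+\beta)T\big).\tag{3}$$

*Valid experts.* Suppose $e$ is valid for $f^\star$ in this round, so that $f^\star|_{C_t}\in K_e$. Since $\sum_ew_eg_e=0$, the derivative of $J$ with respect to $f_e$ in a direction $v$ is $2w_e\langle g_e,v\rangle_q$. First-order optimality in Step 4 gives
$$2\langle g_e,f^\star-f_e\rangle_q\ge\beta\big(\rho_e(f^\star)-\rho_e(f_e)\big).$$
The left side equals $z_e-2\|g_e\|_q^2$. Combining this with (2) yields
$$\mathbb E\exp\big(\eta\beta\rho_e(f^\star)-s_e\big)\le\exp\big((7\eta^2-\eta)\|g_e\|_q^2\big)\le1.$$
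Let $Y_e$ be the product of the variables $\exp(\eta\beta\rho_e(f^\star)-s_e)$ over the rounds before $e$ first becomes invalid. Validity is determined before $x_t$ is drawn, so $\mathbb EY_e\le1$.

*Conclusion.* By Lemma 3, some expert $e^\star$, which may depend on the whole history, is always valid. Its final weight is $\exp(\sum_ts_{e^\star})\le W$. On every sample path,
$$\eta\beta\sum_t\rho_{e^\star}(f^\star)\le\log\sum_eY_e+\log W.$$
Jensen's inequality and (3) give
$$\mathbb E\sum_t\rho_{e^\star}(f^\star)\le\frac{64\log|\mathcal E|}{\beta}+(\theta+\beta)T.$$
The king of $e^\star$ is $2\delta$-optimal in $C_t$. By Lemma 2, $C_t$ contains an $\varepsilon$-optimal arm of $A_t$ except with probability $1/(2T)$. Adding these losses proves the lemma. ∎

### Proof of Theorem 5

We first prove an inequality that is also used for Lemma 6. Partition $C_t$ into at most $L$ bins. Draw $e\sim w$, and then draw $y$ from $q$ conditioned on the bin that contains $x_e$. Summing over bins $B$ of positive mass and applying Cauchy–Schwarz,
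$$\mathbb E|g_e(y)|=\sum_B\ \sum_{e:x_e\in B}\ \sum_{y\in B}\frac{w_eq(y)}{q(B)}|g_e(y)|\le\sqrt{LJ}.\tag{4}$$
Here we used $\sum_{e:x_e\in B}\sum_{y\in B}w_eq(y)=q(B)^2$.

Since $x_e\sim q$, we have $\Delta=\sum_ew_eg_e(x_e)$. Taking singleton bins in (4) gives
$$\Delta\le\sqrt{MJ}\le\beta M+J/(4\beta).$$
Apply Lemma 4 with $\delta=\varepsilon$ and $\theta=\beta M$. Taking the infimum over $\beta$ gives
$$R_T\le1+3\varepsilon T+16\sqrt{(M+1)\,T\,D_\varepsilon\log(TM^2+1)}.$$
If the optimizing $\beta$ exceeds 1, this bound exceeds $T$ and holds trivially. Substituting $M$ proves the stated inequality.

If both parameters are always finite, then $\limsup R_T/T\le3\varepsilon$ for every $\varepsilon$. The converse is Theorem 1. ∎

### Proof of Lemma 6

Suppose that $\Delta\ge4\varepsilon$ and $J\le\delta^3$. We construct a flat $\varepsilon$-separated family of size $k>N_\varepsilon$. Let $\kappa=k^{-1/2}\le\varepsilon$.

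By Carathéodory's theorem, each $f_e$ is a finite mixture of vectors $h$ with two properties. Each $h$ is a limit of restrictions of members of $\mathcal F$, and the tournament of $e$ is $\delta$-valid for $h$. Draw $e\sim w$ and then draw $h$ from this mixture.

Split $[0,1]$ into $1/\delta$ intervals of length $\delta$, and bin the arms by their value under $m$. Given $(e,h)$, draw $y$ and $y'$ independently from $q$ conditioned on the bin of $x_e$. Both have marginal law $q$, and (4) gives $\mathbb E|g_e(y)|\le\delta$. Define the level $c=\mathbb E[h(y)\mid e,h]$.

*Step 1: the king is often above the level.* We have $\mathbb Eh(x_e)=\Delta+\mathbb E_qm$ and $\mathbb Ec=\mathbb Ef_e(y)\le\mathbb E_qm+\delta$. Thus $\mathbb E[h(x_e)-c]\ge3\varepsilon$. Since $h(x_e)-c\le1$, the event
$$H=\{h(x_e)\ge c+2\varepsilon\}$$
has probability at least $\varepsilon$.

*Step 2: a typical arm of the bin is near the level.* Fix $e,y,y'$, and suppose by symmetry that $y\succeq y'$ in the tournament of $e$. Then $|h(y)-h(y')|\le h(y)-h(y')+2\delta$ for every component $h$. Averaging over $h$ gives
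$$\mathbb E\big[|h(y)-h(y')|\ \big|\ e,y,y'\big]\le|f_e(y)-f_e(y')|+2\delta\le|g_e(y)|+|g_e(y')|+3\delta.$$
By Jensen's inequality, $\mathbb E|h(y)-c|\le\mathbb E|h(y)-h(y')|\le5\delta$. Put
$$\tau=\mathbb P\big(|h(y)-c|>\kappa/3\mid e,h\big).$$
Markov's inequality gives $\mathbb E\tau\le15\delta/\kappa$.

*Step 3: fix a bin and a common level.* Split $[0,1]$ into at most $2/\kappa$ intervals of length at most $\kappa$. For a bin $B$ and one of these intervals $U$, define the cell
$$Z=H\cap\{x_e\in B\}\cap\{c\in U\}.$$
Let $\pi_Z=\mathbb P(Z)$, and ignore cells with $\pi_Z=0$. By Step 1, $\sum_Z\pi_Z\ge\varepsilon$.

For $x\in B$ we have $\mathbb P(x_e=x\mid Z)\le q(x)/\pi_Z$. So two independent draws $(x_1,h_1,c_1)$ and $(x_2,h_2,c_2)$ of $(x_e,h,c)$, each conditioned on $Z$, satisfy
$$\mathbb P\big(|h_1(x_2)-c_1|>\kappa/3\big)\le p_Z:=\frac{q(B)\,\mathbb E[\tau\mathbb 1_Z]}{\pi_Z^2}.$$
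Let $p=\min_Zp_Z$. Each bin occurs in at most $2/\kappa$ cells, so Cauchy–Schwarz gives
$$\varepsilon\sqrt p\le\sum_Z\pi_Z\sqrt{p_Z}=\sum_Z\sqrt{q(B)\,\mathbb E[\tau\mathbb 1_Z]}\le\sqrt{\frac2\kappa\cdot\frac{15\delta}\kappa}.$$
Therefore $p\le30\delta k/\varepsilon^2\le1/(4k)$.

*Step 4: extract the family.* Draw $2k$ independent triples from a cell that attains $p$. The expected number of ordered pairs $i\ne j$ with $|h_i(x_j)-c_i|>\kappa/3$ is less than $k$. As in Lemma 2, some outcome contains $k$ triples with no such pair.

Let $\bar c$ be the midpoint of the cell's interval $U$. For $i\ne j$ among these triples,
$$h_i(x_i)-h_i(x_j)\ge2\varepsilon-\kappa/3>\varepsilon,\qquad|h_i(x_j)-\bar c|\le\tfrac56\kappa<k^{-1/2}.$$
The first inequality shows that the arms are distinct. They lie in $C_t$, so they form a menu. Both inequalities are strict, so they persist when each $h_i$ is replaced by a sufficiently close member of $\mathcal F$. This contradicts $k>N_\varepsilon$. ∎

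### Proof of Theorem 7 and Corollary 8

Since $\Delta\le1$, Lemma 6 gives $\Delta\le4\varepsilon+J/\delta^3$. Apply Lemma 4 with $\theta=4\varepsilon$ and $\beta=\delta^3/4$ to get
$$R_T\le1+6\varepsilon T+O\big(\delta^{-3}D_\delta\log(2TS_\varepsilon)\big).$$
This is at most $7\varepsilon T$ when $T$ is a sufficiently large constant multiple of $G\log(2GS_\varepsilon)$.

If $N_\varepsilon$, $D_\varepsilon$ and $\log S_\varepsilon$ are polynomially bounded in $1/\varepsilon$, then so are $1/\delta$, $D_\delta$ and $n(7\varepsilon)$. The converse is Theorem 1.

The proof of Theorem 1 uses only the two kinds of adversary in Corollary 8. Learning against each kind therefore forces the same bounds on the parameters, and Theorems 5 and 7 give the corollary. ∎

### Proof of Theorem 9

The implication from (3) to (1) is immediate.

*(1) implies (2).* The separation and duel arguments of Theorem 1 apply to the functions $(x,p)\mapsto f(x)+p$, because the observations still have means in $[0,1]$. So this class has finite separation number and duel dimension at every scale.

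Suppose $E_\varepsilon=\infty$. Take a long sequence as in Definition 3, and put $\varphi_i(j)=h_i(x_j)-f(x_j)$. This is the mean reward of the arm $a_j=(x_j,-f(x_j))$ under $h_i$.

For each $i$, fewer than 100 indices $j<i$ have $|\varphi_i(j)|>\varepsilon/10$. Greedy coloring with 100 colors gives a subsequence, of at least one hundredth the length, on which $|\varphi_i(j)|\le\varepsilon/10$ whenever $j<i$. Ramsey's theorem then gives arbitrarily long further subsequences, reindexed as $1,\dots,k$, of one of two types.

- In the first type, $\varphi_i(j)\le\varepsilon/2$ for all $j>i$. The arms $a_i$ and functions $h_i$ form an $\varepsilon/2$-separated family of size $k$.
- In the second type, $\varphi_i(j)>\varepsilon/2$ for all $j>i$. Let $a_0=(x_1,-f(x_1)+0.3\varepsilon)$. Under $h_i$ with $i\ge2$, its mean lies in $[0.2\varepsilon,0.4\varepsilon]$. Thus $a_j$ beats $a_0$ by at least $\varepsilon/10$ if $j\ge i$, and loses by at least $\varepsilon/10$ if $j<i$. Binary search for $i$ gives an $\varepsilon/10$-duel tree of depth $\lfloor\log_2(k-1)\rfloor$.

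Both are impossible for large $k$.

*(2) implies (3).* We first bound
$$\Xi=\sup_{h\in\mathcal F}\max_{t\le T}\Big|\sum_{s\le t}(h(x_s)-f^\star(x_s))\xi_s\Big|.$$
Fix $\varepsilon$ and let $d=E_\varepsilon$. Split $[0,1]$ into $Q=\lceil\sqrt{d+1}/\varepsilon\rceil$ equal intervals.

A *predictor* is a list of at most $d$ pairs, each consisting of a round and an interval. There are at most $(TQ+1)^d$ predictors. A predictor starts with $V=\mathcal F$. In a listed round $s$, it keeps only the functions whose value at $x_s$ lies in the listed interval. In every round it then outputs $v_s=\sup_{g\in V}g(x_s)$, or $0$ if $V$ is empty.

Given $h\in\mathcal F$, list round $s$ with the interval containing $h(x_s)$ whenever the output would otherwise exceed $h(x_s)+\varepsilon$. In such a round, some $g\in V$ exceeds $h$ by more than $\varepsilon$ at $x_s$ and is within $1/Q$ of $h$ at all earlier listed arms. Any $d+1$ initial listed rounds would thus form a sequence as in Definition 3, with base $h$. So at most $d$ rounds are listed, and this predictor has $|v_s-h(x_s)|\le\varepsilon$ for all $s$.

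For a fixed predictor, each partial sum $\sum_{s\le t}v_s\xi_s$ is sub-Gaussian with variance proxy $T$. Hence
$$\mathbb E\,\Xi\le2\varepsilon T+2\sqrt{2T\log\big(2T(TQ+1)^d\big)}.$$
Let $a_T$ be the infimum of the right side over $\varepsilon$. Then $a_T=o(T)$, and $a_T$ depends on neither the learner nor the adversary. Set $b=\sqrt{Ta_T}$. We have $b=o(T)$, and Markov's inequality gives $\mathbb P(2\Xi>b)\le2a_T/b=o(1)$.

Assume $2\Xi\le b$. The identity
$$L_t(h)-L_t(f^\star)=\sum_{s<t}(h(x_s)-f^\star(x_s))^2-2\sum_{s<t}(h(x_s)-f^\star(x_s))\xi_s$$
shows that $f^\star\in\mathcal F_t$. It also shows that every $h\in\mathcal F_t$ satisfies $\sum_{s<t}(h(x_s)-f^\star(x_s))^2\le2b$. By optimism, the regret in round $t$ is at most $\sup_{h\in\mathcal F_t}h(x_t)-f^\star(x_t)$, because the known term cancels.

We finish with the counting argument of Russo and Van Roy [2013]. In each round with regret above $\varepsilon$, choose $h_t\in\mathcal F_t$ with $h_t(x_t)-f^\star(x_t)>\varepsilon$. Place the round in the first bucket whose current members $s$ satisfy $\sum_s(h_t(x_s)-f^\star(x_s))^2\le\varepsilon^2$. At most $2b/\varepsilon^2$ buckets can fail this test, so at most $2b/\varepsilon^2+1$ are ever used. Each bucket is a sequence as in Definition 3 and has at most $E_\varepsilon$ members.

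For every $\varepsilon$, the expected regret is therefore at most
$$\varepsilon T+(2b/\varepsilon^2+1)E_\varepsilon+3T\,\mathbb P(2\Xi>b)=\varepsilon T+o(T).$$
Since $\varepsilon$ is arbitrary, the regret is $o(T)$. ∎
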